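# A Convex Trilevel Problem That Unrolling Solves Incorrectly

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato, Tanaka, and Takeda approximate a multilevel optimization problem by unrolling an iterative method at each lower level. They prove that the approximation is consistent if the unrolled iterates converge uniformly to the true responses. For two levels, smoothness, convexity, and uniqueness imply this hypothesis. We show that for three levels they imply neither the hypothesis nor the conclusion.

Our example has three scalar variables, jointly convex $C^\infty$ objectives, and unique linear responses. For all constant step sizes in $(0,1)$ and almost all initial points, the solutions of the approximated problem converge to the *worst* feasible point, however the iteration numbers tend to infinity. Outside an arbitrarily small set of initial points in a fixed interval, the failure persists for every black-box lowest-level solver with locally Lipschitz updates.

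We also locate the threshold for this phenomenon. For scalar convex lowest levels of class $C^k$ with a $C^k$ response, bounded curvature, and growth of order $p$, unrolled derivatives are guaranteed to converge to the true derivative almost everywhere exactly when $p\le k$.

## 1 Introduction

**Multilevel optimization and unrolling.** A trilevel problem has the form

$$
\min_{x\in S_1} f_1(x,y^*,z^*)\quad\text{s.t.}\quad y^*=\operatorname*{argmin}_y f_2(x,y,z^*(x,y)),\quad z^*(x,y)=\operatorname*{argmin}_z f_3(x,y,z).\tag{1}
$$

Sato, Tanaka, and Takeda [1] replace each lower level by finitely many iterations and differentiate through them. Their convergence theorem assumes that these iterations approach the true responses uniformly, and they list weaker assumptions as future work. The natural candidate is convexity with unique solutions. We study whether the theorem extends that far.

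**Existing study on bilevel optimization.** The approach of [1] builds on that of Franceschi et al. [2] for two levels. When an iteration is contractive, its derivatives converge along with it [3, 4], possibly after a transient increase of the error [5].

Several negative results are known outside the smooth strongly convex setting. Derivatives of heavy-ball iterates can diverge for an objective that is not twice differentiable [6]. With a nonconvex lower level, the true upper-level objective can be very irregular [7]. Closest to our work, Chen, Xu, and Zhang [8] construct, for each iteration budget, a bilevel problem with a convex lower level on which zero-respecting methods do not move the upper variable. That instance depends on the budget and on the starting point, so it does not describe the limit on a fixed problem.

**Existing study on multilevel optimization.** Later gradient methods for (1) assume invertible lower-level Hessians [9] or strong convexity [10]. The latter work names this assumption as a limitation. We know of no earlier smooth convex example in which unrolling converges to a wrong answer from almost every initial point.

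**Contribution of this paper.** We construct a smooth convex function $h(y,z)$ whose minimizer in $z$ is $y$, although $\partial_y\partial_zh(y,\cdot)$ vanishes identically for most $y$. As a lowest level, it copies its input and hides the dependence from differentiation, like a stop-gradient operation. We prove the following results.

- On one fixed convex trilevel problem, unrolled steepest descent converges uniformly to a different problem from almost every initial point (Theorem 3).
- Replacing the lowest-level solver by another black-box solver, or regularizing that level, does not help outside a small set of initial points (Theorem 5).
- Such examples exist in class $C^k$ with growth order $p$ whenever $p>k$. For a scalar lowest level satisfying Assumption 6, derivatives are correct almost everywhere if $p\le k$. If $p<k$, the trilevel approximation is also correct in a pointwise iterated limit, for almost every initial point (Theorem 7).

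The construction uses the classical staircase idea behind Lusin-type theorems for gradients [11]. It is in the spirit of the examples of Whitney [12] and of Bolte and Pauwels [13].

## 2 Related existing results

### 2.1 Approximation by iterative methods

Write $F_2(x,y)=f_2(x,y,z^*(x,y))$, and let $F_1(x)$ be the value of $f_1$ at the true responses. Fix initial points $y^{(0)},z^{(0)}$ and step sizes $\alpha,\beta$. The steepest descent approximation of [1] is

$$
\begin{aligned}
z^{(t+1)}&=z^{(t)}-\beta\nabla_zf_3(x,y,z^{(t)}),&\quad \tilde F_2(x,y)&=f_2(x,y,z^{(T_3)}(x,y)),\\
y^{(t+1)}&=y^{(t)}-\alpha\nabla_y\tilde F_2(x,y^{(t)}),&\quad \tilde F_1(x)&=f_1\big(x,y^{(T_2)},z^{(T_3)}(x,y^{(T_2)})\big).
\end{aligned}\tag{2}
$$

By [1, Theorem 4], the optimal value and solutions of $\min_{S_1}\tilde F_1$ converge to those of (1) as $T_2=T_3\to\infty$ under the following hypotheses:

- $S_1$ is compact, the objectives are continuous, and the responses are unique and bounded as $x$ varies in $S_1$.
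- $f_1$ is uniformly Lipschitz continuous in the lower-level variables.
- **(U)** The final iterates converge to the true responses uniformly on $S_1$.

Our examples satisfy every hypothesis except (U).

### 2.2 Convexity suffices for two levels

Consider a bilevel problem whose lower objective is $C^1$ and is convex with an $L$-Lipschitz gradient in its own variable. Suppose that the response is unique and continuous. For a step size in $(0,2/L)$, the distance from the steepest descent iterate to the response is continuous in $x$ and decreases to zero. Dini's theorem then gives (U).

For three levels, this argument shows that $\tilde F_2\to F_2$ locally uniformly. However, the middle level uses $\nabla_y\tilde F_2$, which the argument does not control.

## 3 Proposed example: A convex level that stops the gradient

**Definition 1.** A lowest-level objective has *growth order* $p<\infty$ if, for some $c>0$ and all upper-level variables, it exceeds its minimum by at least $c|z-z^*|^p$ whenever $|z-z^*|\le1$. Growth order $\infty$ means only that the minimizer is unique.

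Throughout this section, either $k\ge2$ is an integer and $p>k$ is real, or $k=p=\infty$. In the first case, fix $\theta\in(0,1)$ with $k(1+\theta)<p$. In the second, put $\theta=1/2$. Fix also $\delta\in(0,1/8]$. For a set, $|\cdot|$ denotes Lebesgue measure.

### 3.1 Construction of the lowest level

We add up losses with dead zones, each centered at a rounded copy of $y$. For $j\ge0$, put

$$
\ell_j=2^{-j},\qquad r_j=\delta\ell_j^{1+\theta}.
$$

Let $\chi$ be a nondecreasing $C^\infty$ function with $\chi=0$ on $(-\infty,-1]$, $\chi(0)=1/2$, and $\chi=1$ on $[1,\infty)$. Define smooth staircases by

$$
\sigma_j(y)=\ell_j\left(i+\chi\left(\frac{y-(i+\frac12)\ell_j}{r_j}\right)\right)\qquad\text{for } y\in[i\ell_j,(i+1)\ell_j],\ i\in\mathbb Z.
$$

Then $|\sigma_j(y)-y|\le\ell_j/2$, and $\sigma_j'$ vanishes at distance at least $r_j$ from the grid $(\mathbb Z+\frac12)\ell_j$. Let $W_j$ be the open $2r_j$-neighborhood of this grid, and put $K=\mathbb R\setminus\bigcup_jW_j$.

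Choose an even convex $C^\infty$ function $\Psi$ with $\Psi=0$ on $[-1,1]$, $\Psi''>0$ on $(1,4)$, and $\Psi'=1$ on $[4,\infty)$. Define

$$
h(y,z)=\frac{y^2}{2}+\sum_{j\ge0}a_j\Psi(s_j),\qquad s_j=\frac{z-\sigma_j(y)}{\ell_j}.\tag{3}
$$

Here $a_j=a\ell_j^p$ if $p<\infty$, and $a_j=a2^{-j^2}$ if $p=\infty$. The constant $a>0$ is so small that

$$
\sum_ja_j\ell_j^{-2}\|\Psi''\|_\infty\le1,\qquad\sum_ja_j\ell_j^{-1}\|\sigma_j''\|_\infty\le1.\tag{4}
$$

**Theorem 2.** *The function $h$ has the following properties.*

*(a) It is jointly convex and of class $C^k$. Its derivatives of each finite order from $2$ to $k$ are bounded, and $0\le\partial_z^2h\le1$.*

*(b) For every $y$, the unique minimizer of $h(y,\cdot)$ is $z=y$. The growth order is $p$, and $\partial_z^2h>0$ for $0<|z-y|\le3$.*

*(c) We have $\partial_y\partial_zh(y,z)=0$ for all $y\in K$ and all $z\in\mathbb R$. Moreover, for every $s>0$,*

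$$
\big|[-s,s]\setminus K\big|\le\sum_j\big|W_j\cap[-s,s]\big|\le C_\theta\,\delta\,s^{1+\theta},\tag{5}
$$

*where $C_\theta$ depends only on $\theta$.*

The proof is in Supplementary material A.1.

### 3.2 Limit of the approximated problem

Consider (1) with

$$
S_1=[0,1],\qquad f_1=(x-1)^2+2y,\qquad f_2=\tfrac12y^2+\tfrac12(z-2x)^2,\qquad f_3=h(y,z).\tag{6}
$$

All three objectives are jointly convex with Lipschitz gradients. The true responses and reduced objectives are

$$
z^*=y,\qquad F_2(x,y)=(y-x)^2+x^2,\qquad y^*=x,\qquad F_1(x)=x^2+1.
$$

Thus the solution is $x=0$ with value $1$, and the worst feasible point is $x=1$.

**Theorem 3.** *Apply (2) to Problem (6) with any $\alpha,\beta\in(0,1)$.*

*(a) For every $z^{(0)}$, we have $z^{(T)}(y)\to y$ locally uniformly, whereas $\partial_yz^{(T)}(y)\to0$ for almost every $y$.*

*(b) For every $z^{(0)}\ne0$ and almost every $y^{(0)}$, there is a constant $C$ such that*

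$$
\sup_{x\in S_1}\big|\tilde F_1(x)-(x-1)^2\big|\le C\left((1-\alpha)^{T_2}+\frac1{T_3}\right)
$$

*for all $T_2$ and all sufficiently large $T_3$. Consequently, as $\min(T_2,T_3)\to\infty$, the approximated optimal value tends to $0$ and all approximated optimal solutions tend to $x=1$.*

The proof is in Supplementary material A.2. It also shows that $\partial_zf_3$ and $\partial_y\tilde F_2$ tend to zero at the final iterates, so the usual stopping tests do not reveal the failure.

Part (a) concerns the lowest level alone. Hence unrolled hypergradients can have a wrong limit almost everywhere even in bilevel optimization. Part (b) extends to any larger number of levels by appending decoupled quadratic levels.

### 3.3 Other solvers

The framework of [1] allows iterations other than steepest descent. We next show that the failure does not depend on this choice.

**Definition 4.** A lowest-level solver is *black-box* if it starts from constants and performs finitely many steps of the following two kinds:

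- apply a fixed locally Lipschitz map to the numbers computed so far;
- evaluate $\partial_z^if_3$, where $1\le i<k$, at the current upper-level variables and a previously computed $z$.

Examples are steepest descent with arbitrary step sizes, momentum methods, and, for $k\ge3$, regularized Newton methods.

**Theorem 5.**

*(a) In Problem (6), let the middle level use steepest descent with $\alpha\in(0,1)$. For all $y^{(0)}\in[-1,1]$ outside a set of measure at most $C_\theta\delta/(1-(1-\alpha)^\theta)$, every black-box solver and every $T_2$ give*

$$
\tilde F_1(x)=(x-1)^2+2(1-\alpha)^{T_2}y^{(0)}\qquad(x\in S_1).
$$

*(b) Let the middle level use any deterministic method, with any fixed initial point, that accesses its problem only through first derivatives. Suppose that its query points and iterates converge to $0$ on the function $y^2/2$. Then there is a function $h$ satisfying Theorem 2(a) and (b) with $k=p=\infty$ for which the following holds in Problem (6). As $T_2\to\infty$, we have $\tilde F_1(x)\to(x-1)^2$, uniformly in $x$ and over all black-box solvers.*

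The proof is in Supplementary material A.3. It uses only that the lowest level contributes nothing to the middle-level derivative at the queried points, which lie in $K$. The theorem therefore also covers three common alternatives to unrolling.

- *Implicit differentiation at an approximate solution.* The contribution is a multiple of $\partial_y\partial_zh(y,z)$, which is zero on $K$.
- *Exact solution with regularization.* The minimizer of $h(y,z)+\mu z^2/2$ has derivative $-\partial_y\partial_zh/(\partial_z^2h+\mu)$. This is zero on $K$ for every $\mu>0$.
- *Penalty estimates of the hypergradient*, as in [14]. The contribution is a multiple of $\partial_yh(y,z)-\partial_yh(y,z')$. This is zero on $K$ for all $z,z'$.

## 4 Threshold between smoothness and growth

### 4.1 Convergence almost everywhere

For finite $k$, the construction requires $p>k$. We now show that this condition is sharp in a class of problems containing (6).

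**Assumption 6.** Here $y\in\mathbb R^m$, $z\in\mathbb R$, and $k\ge2$ and $p$ are finite.

1. $f_3$ is of class $C^k$, has growth order $p$, and satisfies $0\le\partial_z^2f_3\le L$. Its minimizer $z^*$ is of class $C^k$.
2. $f_1$ is continuous, $f_2$ is of class $C^2$, and $\mu I\preceq\nabla_y^2F_2\preceq L_2I$ for some $\mu>0$.
3. The step sizes satisfy $0<\alpha<1/L_2$ and $0<\beta<1/L$.

**Theorem 7.** *Suppose Assumption 6, and fix $x$ and $z^{(0)}$.*

*(a) If $p\le k$, then $\nabla_yz^{(T)}(x,y)\to\nabla_yz^*(x,y)$ for almost every $y$.*

*(b) If $p<k$, then for almost every $y^{(0)}$,*

$$
\lim_{T_2\to\infty}\lim_{T_3\to\infty}y^{(T_2)}(x)=y^*(x),\qquad\lim_{T_2\to\infty}\lim_{T_3\to\infty}\tilde F_1(x)=F_1(x).
$$

The proof is in Supplementary material A.4. Neither part needs $\partial_z^2f_3>0$ at the minimizer. Problem (6) satisfies Assumption 6 when $\alpha<1/2$ and $\beta<1$. By Theorem 3, both conclusions therefore fail for every $p>k$.

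### 4.2 The exceptional set cannot be removed

Theorem 7(b) is pointwise in $x$. It cannot be strengthened to convergence of optimal values, even for analytic objectives.

**Theorem 8.** *There is a real-analytic problem with optimal value $1$ that satisfies items 1 and 2 of Assumption 6 with $p=4$ and has the following property. For every $y^{(0)}\in(-1,1)$, every $z^{(0)}$, and all step sizes and iteration numbers,*

$$
\min_{S_1}\tilde F_1\le(y^{(0)})^2<1.
$$

*Proof.* Let $\varphi(s)=s^3/(1+s^2)$, so that $\min(s^2,1)\le\varphi'(s)\le9/8$. Take $S_1=[-1,1]$ and

$$
f_1=x^2+y-x,\qquad f_2=\tfrac12(y-x)^2+\tfrac12(z-2)^2,\qquad f_3=\int_0^z\varphi(s)\,ds-\varphi(y-x)z.
$$

The bounds on $\varphi'$ give bounded curvature and growth order $4$. We have $z^*=y-x$, $y^*=x+1$, and $F_1=x^2+1$.

At $y=x$, the mixed derivative $\partial_y\partial_zf_3=-\varphi'(0)$ vanishes for every $z$. Hence $\partial_yz^{(T_3)}=0$ and $\partial_y\tilde F_2=0$ there. For $x=y^{(0)}$, the middle iterate never moves, and $\tilde F_1(x)=(y^{(0)})^2$. ∎

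This argument exploits a single value of $x$. In Theorem 3, by contrast, the whole objective converges uniformly to a wrong function.

## 5 Conclusion

**Summary.** The uniform convergence hypothesis of [1] follows from smoothness, convexity, and uniqueness for two levels. For three or more levels it cannot be replaced by these properties. A convex lowest level can be solved to arbitrary accuracy while its unrolled derivative has a wrong limit almost everywhere. Under Assumption 6, such examples exist exactly when the growth order exceeds the order of smoothness.

**Limitation and future work.** Theorem 7 is restricted to a scalar lowest level. Its part (b) treats only the iterated limit and does not cover $p=k$. The $C^\infty$ example in Theorem 3 is not analytic. Finally, our negative results concern methods that differentiate at the current middle-level point. They do not exclude finite differences or averaging in $y$, which may be a way to handle merely convex lower levels.

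## References

[1] R. Sato, M. Tanaka, and A. Takeda. A gradient method for multilevel optimization. *NeurIPS*, 2021.

[2] L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, and M. Pontil. Bilevel programming for hyperparameter optimization and meta-learning. *ICML*, 2018.

[3] J. C. Gilbert. Automatic differentiation and iterative processes. *Optimization Methods and Software*, 1992.

[4] R. Grazzi, L. Franceschi, M. Pontil, and S. Salzo. On the iteration complexity of hypergradient computation. *ICML*, 2020.

[5] S. Mehmood, F. Knoll, and P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.

[6] J. Bolte, E. Pauwels, and S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. *NeurIPS*, 2022.

[7] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter. Geometric and computational hardness of bilevel programming. Preprint, 2024.

[8] L. Chen, J. Xu, and J. Zhang. On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. *COLT*, 2024.

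[9] Y. Gu and X. Chen. Towards differentiable multilevel optimization: A gradient-based approach. arXiv:2410.11312, 2024.

[10] T. Giovannelli, G. D. Kent, and L. N. Vicente. A stochastic gradient method for trilevel optimization. arXiv:2505.06805, 2025.

[11] G. Alberti. A Lusin type theorem for gradients. *Journal of Functional Analysis*, 1991.

[12] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1935.

[13] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 2022.

[14] J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.

# Supplementary materials

## A Proofs

Positive constants $c,C$ may change from line to line. They never depend on iteration numbers.

### A.1 Proof of Theorem 2

*(a)* For $i\ge1$, we have $\|\sigma_j^{(i)}\|_\infty\le C_i\ell_jr_j^{-i}$. Since $r_j\le\ell_j$, every partial derivative of $s_j$ of order $i$ is $O(r_j^{-i})$. All derivatives of $\Psi$ of positive order are bounded, so the chain rule gives the same estimate for $\Psi(s_j)$.

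Our choice of weights makes $\sum_ja_jr_j^{-i}$ finite for every finite $i\le k$. Every summand of (3) vanishes at the origin. Hence the series defines a $C^k$ function with the stated bounded derivatives, and it can be differentiated termwise. The sums in (4) are finite by the case $i=2$. The first inequality in (4) gives $0\le\partial_z^2h\le1$.

Let $e_y$ be the unit vector in the $y$ direction. Since $\Psi''\ge0$ and $|\Psi'|\le1$,

$$
\nabla^2[\Psi(s_j)]=\Psi''(s_j)\nabla s_j\nabla s_j^\top-\frac{\Psi'(s_j)\sigma_j''(y)}{\ell_j}e_ye_y^\top\succeq-\frac{\|\sigma_j''\|_\infty}{\ell_j}e_ye_y^\top.
$$

By the second inequality in (4), the term $y^2/2$ compensates for all negative contributions. Thus $h$ is convex.

*(b)* Put $e=|z-y|$. The bound $|\sigma_j(y)-y|\le\ell_j/2$ gives

$$
\frac e{\ell_j}-\frac12\le|s_j|\le\frac e{\ell_j}+\frac12.\tag{7}
$$

Every summand vanishes when $e=0$. The $j$th summand is at least $a_j\Psi(3/2)>0$ when $e\ge2\ell_j$. This proves uniqueness.

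For finite $p$ and $0<e\le1$, choose $j$ with $2\ell_j\le e<4\ell_j$. Then $h(y,z)-h(y,y)\ge a\Psi(3/2)(e/4)^p$.

Finally, $\Psi''(s_j)>0$ when $e\in(3\ell_j/2,7\ell_j/2)$, and these intervals cover $(0,3]$.

*(c)* We have

$$
\partial_y\partial_zh(y,z)=-\sum_ja_j\ell_j^{-2}\Psi''(s_j)\sigma_j'(y),\tag{8}
$$

which vanishes for $y\in K$.

Since $2r_j\le\ell_j/4$, the set $W_j$ meets $[-s,s]$ only if $\ell_j\le4s$. In that case, at most $2s/\ell_j+2\le10s/\ell_j$ of its intervals meet $[-s,s]$. Their total length is at most $40\delta s\ell_j^\theta$. Summing over $j$ with $\ell_j\le4s$ proves (5). ∎

### A.2 Proof of Theorem 3

We start with a lemma on scalar steepest descent. Its last estimate is the classical distortion argument of Denjoy.

**Lemma 9.** *Let $g\in C^1(\mathbb R)$ have a unique zero $z^*$ and satisfy $0\le g'\le L$. Let $0<\beta<1/L$ and $z_{t+1}=z_t-\beta g(z_t)$. Write*

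$$
g_t=g(z_t),\qquad\Pi_{t,T}=\prod_{s=t}^{T-1}(1-\beta g'(z_s))\in(0,1].
$$

*Then $z_t\to z^*$ monotonically, and for $t\le T$,*

$$
(1-\beta L)|g_t|\le|g_{t+1}|\le|g_t|,\qquad\beta(T-t)|g_T|\le|z_t-z^*|.
$$

*If $g'$ has total variation at most $V$ between $z_0$ and $z^*$, then also*

$$
\Pi_{t,T}\,|g_t|\le\exp\left(\frac{\beta V}{1-\beta L}\right)|g_T|.
$$

*Proof.* The update map is increasing, fixes $z^*$, and moves every other point toward $z^*$. This gives monotone convergence.

By the mean value theorem, $g_{s+1}=(1-\beta g'(\zeta_s))g_s$ for some $\zeta_s$ between $z_s$ and $z_{s+1}$. This proves the first estimate. The second follows from $\beta\sum_{s\ge t}|g_s|=|z_t-z^*|$.

The intervals between consecutive iterates do not overlap. Therefore

$$
\sum_s\left|\log\frac{1-\beta g'(z_s)}{1-\beta g'(\zeta_s)}\right|\le\frac{\beta V}{1-\beta L},
$$

which proves the last estimate. ∎

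Now let $g=\partial_zh$ and $J_t(y)=\partial_yz^{(t)}(y)$. Then $J_0=0$ and

$$
J_{t+1}=\big(1-\beta\,\partial_zg(y,z^{(t)})\big)J_t-\beta\,\partial_yg(y,z^{(t)}).\tag{9}
$$

Lemma 9 applies with $L=1$ and $V=\sum_ja_j\ell_j^{-2}\int|\Psi'''|<\infty$, independently of $y$. By Dini's theorem, $e_t:=|z^{(t)}(y)-y|$ tends to zero locally uniformly in $y$.

Define

$$
(\gamma,\gamma')=\left(\frac1{p-2},\frac{p-1}{p-2}\right)\ \text{ if }p<\infty,\qquad(\gamma,\gamma')=\left(\frac12,1\right)\ \text{ if }p=\infty.
$$

For finite $p$, we have $1+\theta<p/2<p-1$. Thus in both cases

$$
\gamma'>\gamma(1+\theta),\qquad\gamma'\ge1.\tag{10}
$$

The next lemma bounds $J_T$ on a neighborhood that is asymptotically much wider than the bound itself. This will keep the middle iterates inside that neighborhood.

**Lemma 10.** *Let $Y$ be a nonempty bounded set at positive distance from $z^{(0)}$, and suppose $Y\cap W_j=\emptyset$ for all $j\ge j_0$. There are $c,C>0$ such that, for all $T\ge1$,*

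$$
\operatorname{dist}(y,Y)\le cT^{-\gamma(1+\theta)}\quad\Longrightarrow\quad|J_T(y)|\le CT^{-\gamma'}.
$$

*Proof.* We work in the compact set of points $y$ with $\operatorname{dist}(y,Y)\le\frac12\operatorname{dist}(z^{(0)},Y)$. On this set, $e_0$ and $|g_0|$ are bounded above and bounded away from zero.

*Step 1: rates for the iterates.* By (7), only terms with $\ell_j<2e$ contribute to $g$. Hence

$$
|g|\le\sum_{\ell_j<2e}\frac{a_j}{\ell_j}\le Ce^{1+1/\gamma}.\tag{11}
$$

For $p=\infty$, we used $a_j=O(\ell_j^4)$.

Write $e_{t+1}=e_t(1-u_t)$, where $u_t=\beta|g_t|/e_t\le\min(\beta,Ce_t^{1/\gamma})$. Since $(1-u)^{-1/\gamma}\le1+Cu$ on $[0,\beta]$, we obtain $e_{t+1}^{-1/\gamma}\le e_t^{-1/\gamma}+C$. Therefore $e_T\ge c_1T^{-\gamma}$ for some $c_1>0$.

For finite $p$, growth and convexity give $u_t\ge ce_t^{1/\gamma}$. Thus $e_{t+1}^{-1/\gamma}\ge e_t^{-1/\gamma}+c$, and $e_T\le CT^{-\gamma}$. By (11), $|g_T|\le CT^{-\gamma'}$. For $p=\infty$, this last bound follows directly from Lemma 9.

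*Step 2: the forcing term in (9) disappears.* Choose $t_0$, uniformly in $y$, with $e_{t_0}\le\ell_{j_0}/2$. Take the constant $c$ in the statement to be at most both $\delta(c_1/5)^{1+\theta}$ and $\frac12\operatorname{dist}(z^{(0)},Y)$. For $t_0\le t\le T$, every term of (8) vanishes at $(y,z^{(t)})$, for one of the following reasons.

- If $j<j_0$, then $|s_j|\le1$ by (7), so $\Psi''(s_j)=0$.
- If $5\ell_j\le e_T$, then $|s_j|>4$ by (7), so $\Psi''(s_j)=0$.
- If $j\ge j_0$ and $5\ell_j>e_T$, then $r_j\ge cT^{-\gamma(1+\theta)}\ge\operatorname{dist}(y,Y)$. Since $Y$ avoids $W_j$, the point $y$ is at distance at least $r_j$ from the $j$th grid. Thus $\sigma_j'(y)=0$.

*Step 3: conclusion.* Equation (9) bounds $J_t$ uniformly for $t\le t_0$. For $T\ge t_0$, Steps 1 and 2 and Lemma 9 give

$$
|J_T|=\Pi_{t_0,T}|J_{t_0}|\le C\frac{|g_T|}{|g_{t_0}|}\le C\frac{|g_T|}{(1-\beta)^{t_0}|g_0|}\le CT^{-\gamma'}.\qquad∎
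$$

*Proof of Theorem 3(a).* Locally uniform convergence was shown above. By (5) and the Borel–Cantelli lemma, almost every $y$ differs from $z^{(0)}$ and belongs to only finitely many $W_j$. Apply Lemma 10 with $Y=\{y\}$. ∎

*Proof of Theorem 3(b).* Put $\rho=1-\alpha$. For every $R>0$, (5) gives

$$
\sum_{t\ge0}\sum_{j\ge0}\big|\{v\in[-R,R]:\rho^tv\in W_j\}\big|\le\sum_{t\ge0}\rho^{-t}C_\theta\delta(\rho^tR)^{1+\theta}=\frac{C_\theta\delta R^{1+\theta}}{1-\rho^\theta}.\tag{12}
$$

Hence, for almost every $y^{(0)}$, the set $Y=\{\rho^ty^{(0)}:t\ge0\}$ meets only finitely many $W_j$. Since $z^{(0)}\ne0$, excluding countably many further values of $y^{(0)}$ ensures $\operatorname{dist}(z^{(0)},Y)>0$. Lemma 10 therefore applies to $Y$.

The middle-level update is

$$
y^{(t+1)}=\rho y^{(t)}-\alpha\big(z^{(T_3)}(y^{(t)})-2x\big)J_{T_3}(y^{(t)}).
$$

On the neighborhood of $Y$ given by Lemma 10, and for all $x\in S_1$, we have

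$$
\big|(z^{(T_3)}-2x)J_{T_3}\big|\le\eta:=CT_3^{-\gamma'}.
$$

By (10), $\eta$ is smaller than the radius of that neighborhood when $T_3$ is large. Thus $|y^{(t)}-\rho^ty^{(0)}|\le\eta$ implies

$$
|y^{(t+1)}-\rho^{t+1}y^{(0)}|\le\rho\eta+\alpha\eta=\eta.
$$

By induction, this bound holds for all $t$ and all $x\in S_1$. The stated estimate follows from $\tilde F_1(x)=(x-1)^2+2y^{(T_2)}$ and $\gamma'\ge1$.

The function $\tilde F_1$ is continuous, so it attains its minimum. If its uniform distance from $(x-1)^2$ is $\epsilon$, then this minimum lies in $[-\epsilon,\epsilon]$, and every minimizer satisfies $(x-1)^2\le2\epsilon$. ∎

### A.3 Proof of Theorem 5

Fix $y\in K$. For $1\le i<k$, the function $\partial_z^ih$ is $C^1$, and its $y$-derivative vanishes on $\{y\}\times\mathbb R$. By induction over the steps in Definition 4, every computed number $v$ satisfies

$$
v(y')-v(y)=o(|y'-y|)\qquad(y'\to y).
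$$

In particular, the solver's output has derivative zero at $y$. Therefore

$$
\partial_y\tilde F_2(x,y)=y\qquad(x\in S_1,\ y\in K).\tag{13}
$$

*(a)* By (12) with $R=1$, all points $(1-\alpha)^ty^{(0)}$ lie in $K$, except for $y^{(0)}$ in a set of the stated measure. By (13), these points are exactly the middle iterates.

*(b)* Now let $K$ consist of $0$ and the method's query points on $y^2/2$. This set is compact and countable, hence nowhere dense.

For each $j$, partition $\mathbb R$ into cells of length $\ell_j/2$, with $0$ as an endpoint. In each cell, choose a nonnegative smooth bump supported in the interior and away from $K$, with integral equal to the cell length. Use translates of one bump in all cells that do not meet $K$. Let $\sigma_j$ be the primitive of the sum of these bumps with $\sigma_j(0)=0$. Then $|\sigma_j(y)-y|\le\ell_j/2$, all derivatives of $\sigma_j$ of positive order are bounded, and $\sigma_j'=0$ on $K$.

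Let $M_j\ge1$ bound $\ell_j^{-2}\|\Psi''\|_\infty$, $\ell_j^{-1}\|\sigma_j''\|_\infty$, and all derivatives of $\Psi(s_j)$ of orders $1,\dots,j+2$. Define $h$ by (3) with $a_j=2^{-j-1}/M_j$. Then (4) holds, and every differentiated series converges uniformly.

The arguments in A.1 now give Theorem 2(a) and (b) with $k=p=\infty$, and they show that (8) vanishes on $K\times\mathbb R$. Hence (13) holds. By induction over its queries, the middle-level method runs exactly as it does on $y^2/2$, for every $x$ and every black-box solver. Its iterates therefore tend to $0$. ∎

### A.4 Proof of Theorem 7

We suppress $x$ and put

$$
g(y,w)=\partial_zf_3(y,z^*(y)+w),\qquad w_t=z^{(t)}-z^*,\qquad E_t=\nabla_yw_t.
$$

Then $g\in C^{k-1}$, $g(y,0)=0$, and $E_0=-\nabla z^*$. The iteration becomes

$$
w_{t+1}=w_t-\beta g(y,w_t),\qquad E_{t+1}=\big(1-\beta\,\partial_wg(y,w_t)\big)E_t-\beta\nabla_yg(y,w_t).\tag{14}
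$$

Let $b_j(y)=\partial_w^jg(y,0)$, which is of class $C^{k-1-j}$. Let $\nu(y)$ be the least $j$ with $b_j(y)\ne0$. Growth and convexity give $|g|\ge c|w|^{p-1}$ for $|w|\le1$. By Taylor's theorem, $1\le\nu\le k-1$ if $p\le k$, and $\nu\le k-2$ if $p<k$.

Call $y$ *good* if the following conditions hold:

- it is a density point of $\{y':\nu(y')=\nu(y)\}$;
- if $z^*(y)=z^{(0)}$, it is also a density point of $\{y':z^*(y')=z^{(0)}\}$.

By the Lebesgue density theorem, almost every $y$ is good.

If a $C^i$ function vanishes on a set, then all its derivatives through order $i$ vanish at every density point of that set. Otherwise, its lowest nonzero Taylor term would make it nonzero on an open cone near the point. Consequently, at a good $y$:

- for $j<\nu(y)$, all derivatives of $b_j$ through order $k-1-j$ vanish;
- if $w_0(y)=0$, then $E_0(y)=0$.

*Proof of (a).* Fix a good $y$ and write $\nu=\nu(y)$. If $w_0=0$, then (14) gives $E_t=0$ for all $t$.

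Otherwise, $w_t\ne0$ and $w_t\to0$. Taylor expansion in $w$ gives

$$
\nabla_yg(y,w)=o(|w|^{\nu-1}),\qquad\partial_wg(y,w)\sim\frac{b_\nu(y)\,w^{\nu-1}}{(\nu-1)!}\sim\nu\,\frac{g(y,w)}w.
$$

With $\lambda_t=\beta\,\partial_wg(y,w_t)\in[0,1)$, equation (14) thus reads $E_{t+1}=(1-\lambda_t)E_t+o(\lambda_t)$.

The product $\prod_{t<T}(1-\beta g(y,w_t)/w_t)=w_T/w_0$ tends to zero, and its factors are at least $1-\beta L$. Hence $\sum_t\lambda_t=\infty$. For any $\epsilon>0$ and all large $t$, we have $\|E_{t+1}\|-\epsilon\le(1-\lambda_t)(\|E_t\|-\epsilon)$. Thus $\limsup\|E_t\|\le\epsilon$, and $E_t\to0$. ∎

*Proof of (b).* Put $\epsilon_T=T^{-1/\max(k-3,1)}$. We first show that, for every good $y$ and every $M>0$,

$$
\sup_{\|y'-y\|\le M\epsilon_T}\big(|w_T(y')|+\|E_T(y')\|\big)=O(\epsilon_T).\tag{15}
$$

Write $\nu=\nu(y)\le k-2$. The following estimates are uniform for $y'$ near $y$ and $w$ in a fixed bounded interval containing all the iterates.

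*Step 1: the iterates.* Near $(y,0)$, we have $|\partial_w^\nu g|\ge c$. For small $w$, the $\nu$th finite difference of $g(y',\cdot)$ at $0$ with step $w/\nu$ therefore has absolute value at least $c|w/\nu|^\nu$. By monotonicity of $g(y',\cdot)$, its absolute value is at most $2^\nu|g(y',w)|$. Hence

$$
|g(y',w)|\ge c|w|^\nu.\tag{16}
$$

Monotonicity extends this bound to the whole bounded interval, with a smaller $c$.

It follows that $w_T(y')$ decays geometrically if $\nu=1$. If $\nu>1$, it is $O(T^{-1/(\nu-1)})$, as in Step 1 of Lemma 10. In either case, $w_T(y')=O(\epsilon_T)$.

*Step 2: the forcing term.* Put $d=\|y'-y\|$. We have $b_0\equiv0$. Since $y$ is good, $\nabla b_j(y')=O(d^{k-2-j})$ for $1\le j<\nu$. Expanding the $C^{k-2}$ function $\nabla_yg$ in $w$ gives

$$
\|\nabla_yg(y',w)\|\le C|w|^\nu+C\sum_{1\le j<\nu}d^{k-2-j}|w|^j.
$$

Now use $d^{k-2-j}|w|^j\le d^{k-2}+|w|^{k-2}$, the bound $\nu\le k-2$, and (16). We obtain

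$$
\|\nabla_yg(y',w)\|\le C|g(y',w)|+C\,\mathbf 1_{\nu>1}\,d^{k-2}.\tag{17}
$$

*Step 3: the derivatives.* Since $k\ge\nu+2\ge3$, the function $\partial_wg$ is locally Lipschitz. Lemma 9 therefore applies to $g(y',\cdot)$ with a uniform $V$, and it gives $\Pi_{t+1,T}|g_t|\le C|g_T|$. Solving (14) and using (17), we find

$$
\|E_T(y')\|\le\Pi_{0,T}\|E_0(y')\|+CT|g_T|+C\,\mathbf 1_{\nu>1}\,Td^{k-2}.
$$

For $d\le M\epsilon_T$, each of the three terms is $O(\epsilon_T)$.

- If $w_0(y)\ne0$, then $\Pi_{0,T}\le C|g_T|=O(1/T)$. If $w_0(y)=0$, then $E_0(y')=O(d)$.
- By Lemma 9 and Step 1, $T|g_T|\le C|w_{\lfloor T/2\rfloor}|=O(\epsilon_T)$.
- If $\nu>1$, then $k\ge4$ and $T\epsilon_T^{k-2}=\epsilon_T$.

This proves (15).

*Step 4: the middle level.* Let $\bar y_t$ be the steepest descent iterates for the true objective $F_2$, started at $y^{(0)}$. Since $\alpha L_2<1$, the map $y\mapsto y-\alpha\nabla F_2(y)$ has a Lipschitz inverse, so preimages of null sets are null. Hence all $\bar y_t$ are good for almost every $y^{(0)}$.

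By (15) and $f_2\in C^2$, we have $\nabla\tilde F_2-\nabla F_2=O(\epsilon_{T_3})$ within distance $O(\epsilon_{T_3})$ of each $\bar y_t$. Induction on $t$ gives

$$
y^{(t)}=\bar y_t+O(\epsilon_{T_3}),
$$

where the implied constant may depend on $t$. A further use of (15) shows that $z^{(T_3)}(y^{(T_2)})\to z^*(\bar y_{T_2})$ as $T_3\to\infty$.

Finally, $\bar y_{T_2}\to y^*$ by strong convexity of $F_2$. Continuity of $z^*$ and $f_1$ completes the proof. ∎
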